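# How far can a power law extend? Sharp limits on avalanche sizes in symmetric linear excitatory networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor, Hartley, Simon, Kiss and Berthouze found that avalanche sizes in a critical, fully connected network of $N$ excitatory neurones are approximately scale free only up to about $N$, although a neurone may fire any number of times. We ask how much further other connections could carry the power law. We keep their dynamics (linear activation, no external input) and allow arbitrary symmetric non-negative weights, without assuming criticality. We prove that if the size distribution from every starting neurone has a tail bounded by that of a power law with exponent $\tau\in(1,3/2]$, then it is cut off exponentially by size $O(N^{1/(2\tau-2)})$. For $\tau=3/2$, no such network improves on the fully connected one by more than a constant factor. For every $\tau\in(1,3/2]$ we then construct networks of equivalent neurones that follow the power law and attain the bound, both up to factors $N^{o(1)}$. In this logarithmic sense, symmetric networks of equivalent neurones can have exponent $\tau>1$ and cut-off $N^D$, $D>0$, if and only if $\tau\le3/2$ and $D(\tau-1)\le1/2$.

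## Introduction

Recordings of neuronal avalanches often show two features together: a size distribution close to $s^{-3/2}$, and a cut-off near the number of recording sites [1]. The first is familiar from critical branching processes. The second is harder to explain, because size counts activations and so has no natural upper limit. Taylor and colleagues [2] examined this question in a fully connected, purely excitatory network, equivalent to the SIS epidemic. They computed the exact size distribution, compared it with Kessler's approximation [3] (see [4] for a rigorous scaling limit), and traced the cut-off to the lead eigenvalue of a transition matrix. They left the effect of network topology open.

Later work has treated particular families of networks. Notarmuzi and colleagues [5] used simulations and a Langevin approximation for random networks, finding exponent $3/2$ and a cut-off linear in $N$ when degrees vary little. Kojima and colleagues [6] studied how a different saturation term moves the cut-off of a well-mixed population. Zúñiga-Galindo [7] found, by perturbative arguments and simulation, that hierarchical connections can change the exponent itself. We are not aware of a bound on the range of the power law that covers all symmetric networks. One obstacle is that their critical points are generally unknown.

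We avoid this obstacle by making assumptions only on the avalanche distribution, and address three questions.

1. **Can another symmetric network sustain the exponent $3/2$ far beyond the system size?** It cannot, if the power law is to hold from every starting neurone. More generally, an exponent $\tau\in(1,3/2]$ forces a cut-off by size $O(N^{1/(2\tau-2)})$, which is where the tail probability has fallen to $N^{-1/2}$ (Theorem 1).
2. **How close can such a network come to a true power law?** From the worst starting neurone, the Kolmogorov–Smirnov distance is at least of order $N^{-1/2}$. For exponent $3/2$ the network of [2] attains this order (Corollary 1).
3. **Which exponents and cut-offs actually occur?** For networks of equivalent neurones we determine all of them, up to factors $N^{o(1)}$ (Theorem 2). In particular, the power of $N$ in Theorem 1 is optimal for every $\tau\in(1,3/2]$.

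The closest rigorous precedents are hyperscaling inequalities. We use the basic estimate behind Sakai's inequalities for the contact process and oriented percolation on $\mathbb Z^d$ [8]. Hutchcroft [9] proved inequalities of this kind for ordinary percolation on general graphs, where a cluster cannot exceed the system size. The restriction $\tau\le3/2$ is a finite-network form of a known mean-field bound [10, 11], and we include it for completeness. Three lemmas below adapt ideas of Kozma and Nachmias [12], Vanneuville [13], and Aizenman and Newman [14]. Our examples are hierarchical, a setting in which Athreya and Swart [15] studied survival of the contact process by renormalisation. What is new is the bound on the cut-off and the construction that attains it with a prescribed exponent.

## The stochastic model

Let $V$ be a set of $N$ neurones with weights $w_{xy}=w_{yx}\ge0$. An active neurone becomes quiescent at rate 1. A quiescent neurone $x$ becomes active at rate $\sum_{y\text{ active}}w_{xy}$. Diagonal weights have no effect. The critical network of [2] has $w_{xy}=1/N$.

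We call a network *homogeneous* if any neurone can be mapped to any other by a permutation that preserves the weights. In that case we write $R_0=\sum_{y\ne x}w_{xy}$.

### Avalanche size and integrated activity

Let $X_t$ be the set of active neurones. We write $P_B$ and $E_B$ when $X_0=B$, and $P_x$ and $E_x$ when $X_0=\{x\}$. In a homogeneous network, $P$ and $E$ refer to a single starting neurone. The avalanche size $S$ is the number of activations, including the first. It is often easier to work with

$$Y=\int_0^\infty|X_t|\,dt .$$

The size also counts de-activations, which occur at rate $|X_t|$. Hence $E_x\exp(\lambda S-(e^\lambda-1)Y)\le1$ for all real $\lambda$. Taking $\lambda=\mp\log2$ gives

$$P_x(Y\ge y)\le P_x(S\ge y/2)+e^{-y/8},\qquad P_x(S\ge s)\le P_x(Y\ge s/2)+e^{-s/8}.\tag{1}$$

Define

$$\theta(t)=\max_xP_x(X_t\neq\emptyset),\quad m(t)=\max_xE_x|X_t|,\quad \chi=\max_xE_xY,\quad \Theta=\int_0^\infty\theta(t)\,dt .$$

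Both $\chi$ and $\Theta$ are finite and at least 1.

### Graphical representation

We use the standard construction [16]. Place de-activation marks on each neurone at rate 1, and arrows from $x$ to $y$ at rate $w_{xy}$. Activity follows paths that run forward in time, may cross arrows, and avoid marks. Thus $X_t$ increases with the weights and with $X_0$, and it is the union of the sets reached from the individual starting neurones.

Reversing time and using symmetry gives $P_V(x\in X_t)=P_x(X_t\ne\emptyset)$. Therefore

$$E_B|X_t|\le N\theta(t),\qquad E_BY\le N\Theta\qquad\text{for all }B.\tag{2}$$

The Markov property now yields

$$m(t+u)\le m(t)m(u),\qquad\theta(t+u)\le m(t)\theta(u),\qquad m(2t)\le N\theta(t)^2.\tag{3}$$

The last inequality is the estimate of [8]. By (2), the integrated activity still to come at any stopping time has mean at most $N\Theta$. Hence, for integers $j\ge0$,

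$$E_xY^2\le2\chi N\Theta,\qquad P_x(Y\ge y+2jN\Theta)\le2^{-j}P_x(Y\ge y).\tag{4}$$

When activity has several sources, we use a *colouring*. Give each source a colour and an independent copy of the marks and arrows. An active neurone obeys only the marks and outgoing arrows of its own colour. A quiescent neurone takes the colour of the arrow that activates it, and keeps this colour while active. The active set then has the correct law. Moreover, each colour class is contained in the avalanche that its source would produce alone in its own copy. So the activity is contained in a union of independent avalanches.

Let $\mathcal L$ be the generator, and for $h>0$ put $F(B)=E_BY$ and $g(B)=E_Be^{-hY}$. Conditioning on the first transition, and using the colouring, we have

$$\begin{aligned}\mathcal LF(B)&=-|B|,& 0&\le F(B\cup\{x\})-F(B)\le\chi,\\ \mathcal Lg(B)&=h|B|g(B),\qquad& g(B)g(\{x\})&\le g(B\cup\{x\})\le g(B).\end{aligned}\tag{5}$$

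We also use Dynkin's formula, $G(\emptyset)-G(B)=E_B\int_0^\infty\mathcal LG(X_t)\,dt$, which holds for any function $G$.

## Origin of the cut-off

**Theorem 1.** *Let $1<\tau<2$. There is a constant $c=c(\tau)$ such that the following holds for every $A\ge2$ and every symmetric network of $N$ neurones, with $\Lambda=A^c$ and $s_*=N^{1/(2\tau-2)}$.*

*(i) Let $\tau\le3/2$. If $P_x(S\ge s)\le As^{1-\tau}$ for all $x$ and $1\le s\le\Lambda s_*$, then*

$$P_x(S\ge s)\le\frac{\Lambda}{\sqrt N}\exp\Big(-\frac{s}{\Lambda s_*}\Big)\qquad\text{for all }x\text{ and all }s\ge s_* .$$

*(ii) Let $\tau>3/2$. If $P_x(S\ge s)\le As^{1-\tau}$ for all $x$ and $1\le s\le\Lambda$, then $P_x(S\ge s)\le\Lambda e^{-s/\Lambda}$ for all $x$ and $s\ge1$.*

We write $a=\tau-1$ throughout. In the proof, $C$ denotes quantities bounded by a power of $A$ that depends only on $\tau$. By (1), if the hypothesis holds for $s\le K$, then with $A_1=4A$,

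$$P_x(Y\ge y)\le A_1\min(y,K)^{-a}\qquad\text{for all }x\text{ and }y>0.\tag{6}$$

We will need (6) only for some $K\le Cs_*$ in case (i), and for some $K\le C$ in case (ii). It is therefore available once $c$ is large enough.

### From sizes to durations

The first step adapts the recursion of [12].

**Lemma 1.** *Suppose that (6) holds for some $A_1>0$, $0<a\le1/2$ and $K\le\infty$. Put $b=a/(1-a)$. Then*

$$\theta(t)\le\psi(t):=\max\big\{(15A_1)^{1/(1-a)}t^{-b},\ 2A_1K^{-a}\big\}\qquad(t>0).$$

*Proof.* If $X_{3t}\neq\emptyset$ and $Y<y$, then at some time in $[t,2t]$ at most $y/t$ neurones are active, and their activity lasts for a further time $t$. The Markov property at the first such time gives

$$\theta(3t)\le A_1\min(y,K)^{-a}+(y/t)\theta(t)^2 .$$

Suppose that $\theta(t)\le\psi(t)$, and take $y=t/(6\psi(t))$. Since $b\le1$, we have $\psi(t)/6\le\psi(3t)/2$. The second term is at most $\psi(t)/6$. For the first, $6^{1+a}<15$ gives $A_1y^{-a}\le\psi(t)/6$, and $A_1K^{-a}\le\psi(3t)/2$ by definition. Thus $\theta(3t)\le\psi(3t)$. As $\psi(t)\ge1$ for all small $t$, the lemma follows. ∎

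Now let $a\le1/2$ and $K\ge(8A_1^2N)^{1/(2a)}$. Then $\psi(t_*)=(2N)^{-1/2}$ at

$$t_*=(15A_1)^{1/a}(2N)^{(1-a)/(2a)}\le Cs_*/\sqrt N ,$$

and (3) gives

$$m(2t_*)\le1/2.\tag{7}$$

In words, once the survival probability has fallen to $(2N)^{-1/2}$, activity must decay exponentially on that time scale.

### Exponents below 3/2

Here $b<1$. By (3) and (7),

$$N\Theta\le2N\int_0^{2t_*}\theta\le4N\int_0^{t_*}\psi=\frac{4Nt_*}{(1-b)\sqrt{2N}}\le Cs_* .$$

Also $P_x(Y\ge s_*/2)\le CN^{-1/2}$ by (6). Equation (4) then gives

$$P_x(Y\ge y)\le CN^{-1/2}e^{-y/(Cs_*)}\qquad(y\ge s_*/2).\tag{8}$$

For $s\ge s_*\ge N$ we have $e^{-s/8}\le e^{-N/16}e^{-s/16}$. So (1) and (8) prove (i) when $\tau<3/2$.

### The exponent 3/2 and above

At $\tau=3/2$ this argument would lose a factor $\log N$. We remove it with two lemmas, proved in the Appendix. The first is a continuous-time form of the stochastic comparison in [13]. The second is a bound of the type proved in [14], with constants that do not depend on the weights.

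**Lemma 2.** *Let $h>0$ and $0<M\le1/2$. If $E_xe^{-hY}\ge1-M$ for all $x$, then $\int_0^{1/(6M)}E_x|X_t|\,dt\le3M/h$ for all $x$.*

**Lemma 3.** *If $\chi\le\chi_0$, then $P_x(Y\ge y)\le\chi_0^{-1}\big(e^{y/(8\chi_0^2)}-1\big)^{-1}$ for all $x$ and $y>0$.*

For $h\ge1/K$, (6) gives

$$1-E_xe^{-hY}=\int_0^\infty he^{-hy}P_x(Y\ge y)\,dy\le A_2h^a,\qquad A_2=A_1(\Gamma(1-a)+1).$$

Let $t\ge1$ and $K\ge(6A_2t)^{1/a}$. Lemma 2 with $h=(6A_2t)^{-1/a}$ and $M=1/(6t)$ yields

$$\int_0^tE_x|X_u|\,du\le Ct^{(1-a)/a}.\tag{9}$$

If $a=1/2$, take $t=2t_*\le C\sqrt N$. Then (7) and (9) both hold for some $K\le CN$, and they give $E_xY\le C\sqrt N+\chi/2$. Hence $\chi\le C\sqrt N$. Lemma 3 with $\chi_0=C\sqrt N$ gives (8), which completes (i).

If $a>1/2$, choose $t\le C$ so that the right side of (9) is at most $t/2$. For every $u\le t$ we have $E_xY\le t/2+\chi E_x|X_u|$. Averaging over $u\in[0,t]$ gives $\chi\le t/2+\chi/2$, so $\chi\le C$. Lemma 3 and (1) prove (ii). ∎

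### Distance from a true power law

**Corollary 1.** *Let $1<\tau\le3/2$ and $A\ge1$. Let $Q(s)$ be a tail distribution function with $A^{-1}s^{1-\tau}\le Q(s)\le As^{1-\tau}$ for all $s\ge1$. There is $c'=c'(\tau,A)>0$ such that every symmetric network of $N$ neurones satisfies*

$$\max_x\sup_s|P_x(S\ge s)-Q(s)|\ge c'N^{-1/2}.$$

*For $w_{xy}=1/N$, the distance from the size distribution of the critical binary branching process, which has $\tau=3/2$, is $O(N^{-1/2})$.*

*Proof.* Consider Theorem 1 with constant $2A$. If its hypothesis fails, then $P_x(S\ge s)\ge2Q(s)$ for some $x$ and some $s\le\Lambda s_*$. If it holds, then $P_x(S\ge s)\le Q(s)/2$ when $s$ is a sufficiently large constant multiple of $s_*$. In both cases the difference is at least $Q(s)/2\ge c'N^{-1/2}$.

In the fully connected network, let $I_l$ be the number of active neurones after $l$ transitions. From $i\ge1$ it steps down with probability $q_i=N/(2N-i)$, where $0\le q_i-\frac12\le i/(2N)$. In particular $EI_l\le1$. For integer $s$, we have $S\ge s$ exactly when $I_{2s-2}>0$.

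Let $p_j(i)$ be the probability that a simple random walk from $i$ avoids 0 for $j$ steps. The branching process has tail $Q(s)=p_{2s-2}(1)$. The reflection principle gives $0\le p_j(i+1)-p_j(i-1)=O((j+1)^{-1/2})$, uniformly in $i$. Telescoping $E\,p_{2s-2-l}(I_l)$ over $l$, we obtain

$$0\le Q(s)-P(S\ge s)\le\sum_{l<2s-2}\frac{EI_l}{2N}\,O\big((2s-2-l)^{-1/2}\big)=O(\sqrt s/N).$$

This settles $s\le N$. For $s>N$, both tails are $O(N^{-1/2})$. ∎

## Networks that attain the bound

Let $\tau>1$ and $D>0$. A sequence of homogeneous networks with $N\to\infty$ has *exponents* $(\tau,D)$ if

$$\frac{\log P(S\ge N^z)}{\log N}\longrightarrow\begin{cases}-(\tau-1)z,&0<z<D,\\-\infty,&z>D.\end{cases}$$

Thus the rescaled log–log plot converges to a straight line that ends at size $N^D$.

**Theorem 2.** *A sequence of homogeneous symmetric networks with exponents $(\tau,D)$ exists if and only if*

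$$\tau\le\tfrac32\qquad\text{and}\qquad D(\tau-1)\le\tfrac12 .$$

*The networks can be chosen connected and with $R_0\to1$.*

Necessity follows from Theorem 1. By monotonicity, the convergence above is uniform on $[0,z]$ for each $z<D$. So $P(S\ge s)\le As^{1-\tau}$ for $s\le N^z$, with $A=N^{o(1)}$ and hence $\Lambda=N^{o(1)}$. If $\tau>3/2$, apply part (ii) with exponent $\min(\tau,7/4)$. If $\tau\le3/2$ and $D>1/(2a)$, apply part (i) with $1/(2a)<z<D$. In either case $P(S\ge N^z)$ decays faster than every power of $N$, a contradiction.

For sufficiency we alternate two kinds of layer. The first joins $L$ copies of a network just below criticality. It makes the largest avalanches about $L$ times larger and $\sqrt L$ times rarer. The second joins only $L^{o(1)}$ copies, more strongly. It prolongs the largest avalanches by any chosen power of $L$ while changing their probability only by a factor $L^{o(1)}$.

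### Coupling copies of a network

For a homogeneous network $\mathcal N$ of $n$ neurones, put

$$\bar m=\sup_tm(t),\qquad v=E\int_0^\infty|X_t|^2\,dt .$$

Here $\int m=\chi$, so $m(t)\le1/2$ for some $t\le2\chi$. By (3),

$$\theta(t)\le m(t)\le2\bar m\,2^{-t/(2\chi)}.\tag{10}$$

A *$J$-extension* of $\mathcal N$ is a homogeneous network obtained from disjoint copies of $\mathcal N$, called blocks, by adding symmetric non-negative weights that sum to $J$ at each neurone (diagonal included). We write $\mathcal N[L,J]$ for the $J$-extension with $L$ blocks in which $J/(Ln)$ is added to every $w_{xy}$.

Let $X$ be an avalanche in a $J$-extension, whose quantities we mark with $+$. Apply the colouring to the marks and arrows of the blocks. The sources are the starting neurone and every added arrow that leaves an active neurone. They appear at times $0=\sigma_0<\sigma_1<\cdots$, at rate $J|X_t|$. Source $i$ carries an avalanche $Z^i$ of $\mathcal N$. By homogeneity, its profile $(|Z^i_t|)_{t\ge0}$ has a fixed law and is independent of everything revealed before it. If $\ell_t$ is the number of blocks containing activity, then

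$$|X_t|\le\sum_{\sigma_i\le t}|Z^i_{t-\sigma_i}|,\qquad\ell_t\le\sum_{\sigma_i\le t}\mathbf 1\{Z^i_{t-\sigma_i}\ne\emptyset\}.\tag{11}$$

Taking expectations, and writing $*$ for convolution in time,

$$m^+\le m+Jm*m^+,\qquad\theta^+\le\theta+J\theta*m^+.\tag{12}$$

It follows that, whenever $J\bar mt_1\le1/2$,

$$\sup_{t\le t_1}m^+(t)\le2\bar m,\qquad\int_0^{t_1}\theta^+\le2\Theta.\tag{13}$$

We also need a second-moment identity. Let $\varphi(t,Z)\ge0$ be a bounded function of time and of a profile, with mean $\bar\varphi(t)$. Put

$$\Delta^\varphi_t=\sum_{\sigma_i\le t}\varphi(t-\sigma_i,Z^i)-J(\bar\varphi*|X|)(t),\qquad\|f\|^2=E\int_0^\infty f_t^2\,dt .$$

Reveal all marks and arrows of colour $i$ at time $\sigma_i$. For fixed $t$, the quantity $\Delta^\varphi_t-\varphi(t,Z^0)$ is then a compensated sum over a marked point process of intensity $J|X_u|$. It has mean zero given $Z^0$, and variance $J\int_0^tm^+(u)E[\varphi(t-u,Z)^2]\,du$. Integrating over $t$ gives

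$$\|\Delta^\varphi\|^2=(1+J\chi^+)\,E\int_0^\infty\varphi(t,Z)^2\,dt.\tag{14}$$

From now on networks depend on an integer $L\to\infty$, and $f\lesssim f'$ means $f\le L^{o(1)}f'$. We call a homogeneous family $\mathcal N$ *regular* if $n$ and $\chi$ are bounded by powers of $L$ and

$$\bar m\lesssim1,\qquad\Theta\lesssim\chi/\sqrt n,\qquad v\lesssim\chi\sqrt{nL}.\tag{15}$$

A single neurone is regular.

**Lemma 4.** *Let $\mathcal N$ be regular and fix $\beta\ge0$. For large $L$ there is a regular extension $\mathcal N''$ of $\mathcal N$, with added weight at most $9/\chi$ per neurone, such that*

$$nL\le n''\lesssim nL,\qquad\chi''=\chi L^{1/2+\beta}.$$

The proof takes the next three subsections.

### A near-critical layer

Let $\mathcal N'=\mathcal N[L,J]$, where $J=(1-\varepsilon)/\chi$ and $L^{-1/2}\le\varepsilon\le1/2$. It has $n'=nL$ neurones. We will choose $\varepsilon$ so that

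$$\chi\sqrt L\lesssim\chi'\le\chi\sqrt L,\qquad\bar m'\lesssim1,\qquad v'\lesssim\chi'\sqrt{n'},\qquad\Theta'\lesssim\chi'/\sqrt{n'}.\tag{16}$$

Until that choice is made, all estimates are uniform in $\varepsilon$.

*First moments.* Let $\rho=\sum_{j\ge1}(Jm)^{*j}$, and let $U$ be the renewal measure with a unit atom at 0 and density $\rho$. Its total mass is $1/\varepsilon$. Iterating (12) gives $m'\le U*m$. Hence $\chi'\le\chi/\varepsilon$ and $1+J\chi'\le1/\varepsilon$.

Put $t_0=\chi/(2\bar m)$. The density $Jm$ has mass at most $1/2$ on $[0,t_0]$, so $U([0,t_0])\le2$. By restarting the renewal process at its first point in an interval, we see that every interval of length $t_0$ has $U$-measure at most 2. With (10), this gives

$$U*m\le4\bar m\sum_{j\ge0}2^{-j/(4\bar m)}\lesssim1 .$$

Therefore $\bar m'\lesssim1$, $\rho=JU*m\lesssim1/\chi$, and $\int\rho^2\lesssim1/(\varepsilon\chi)$.

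*Second moments.* Take $\varphi=|Z_t|$. By (11), $|X|\le\Delta^\varphi+Jm*|X|$. Since $|X|$ is bounded and $\int Jm<1$, iteration gives $|X|\le U*\Delta^\varphi=\Delta^{U*\varphi}$. In $\mathcal N$ we have $EY^2\lesssim\chi^2\sqrt n$, by (4) and (15). Equation (14) and Young's inequality now give

$$v'\le\frac2\varepsilon\Big(v+EY^2\int\rho^2\Big)\lesssim\frac1\varepsilon\Big(\chi\sqrt{nL}+\frac{\chi\sqrt n}{\varepsilon}\Big)\lesssim\frac{\chi\sqrt{nL}}{\varepsilon}.\tag{17}$$

Taking $\varphi=\mathbf 1\{Z_t\ne\emptyset\}$ instead gives $\|\ell\|\le(\Theta/\varepsilon)^{1/2}+J\Theta\sqrt{v'}$. So $\|\ell\|^2\lesssim\chi\sqrt L/(\varepsilon\sqrt n)$. By Cauchy–Schwarz, there is $\omega=L^{o(1)}\ge1$, not depending on $\varepsilon$, such that

$$E\int_0^\infty|X_t|\,\ell_t\,dt\le\omega\chi\sqrt L/\varepsilon.\tag{18}$$

*Loss through saturation.* Let $F$ be the function in (5) for the $L$ uncoupled blocks. Suppose that $B$ meets $\ell$ blocks. Each of the $(L-\ell)n$ neurones in the other blocks is activated at rate $J|B|/(Ln)$, and its activation raises $F$ by $\chi$. No added arrow can lower $F$. So the generator of $\mathcal N'$ satisfies

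$$\mathcal L'F(B)\ge-|B|+(1-\varepsilon)|B|(1-\ell/L)\ge-\varepsilon|B|-|B|\ell/L .$$

Dynkin's formula and (18) give $\varepsilon\chi'\ge\chi\big(1-\omega/(\varepsilon\sqrt L)\big)$. We now fix $\varepsilon=2\omega/\sqrt L$, so that $\chi'\ge\chi/(2\varepsilon)$. With (17), this proves all of (16) except the bound on $\Theta'$.

*Mean duration.* Let $M(h)=1-Ee^{-hY}$ in $\mathcal N$. For every $t>0$,

$$M(h)\le\theta(t)+h\int_0^tm\le\Theta/t+h\bar mt,$$

so $M(h)\le2\sqrt{\Theta\bar mh}$. The function $M(h)/h=E\int_0^Ye^{-hy}dy$ is convex and decreasing. It equals $\chi$ at 0 and is at most $\chi/2$ at $h_0=16\Theta\bar m/\chi^2$. Hence

$$M(z)\le\chi z\big(1-\tfrac12\min(z/h_0,1)\big)\qquad(z>0).$$

Let every neurone of every $Z^i$ emit added arrows. This bounds the integrated activity $Y'$ of $\mathcal N'$ by the total $\hat Y$ of a branching process, in which each individual is an avalanche of $\mathcal N$ and has a Poisson number of children with mean $JY$. Thus $1-Ee^{-h\hat Y}=M(z)$, where $z=h+JM(z)$.

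As $J\chi\le1$, the last display forces $z\le\sqrt{2hh_0}$ or $z\le2h$. Using $M(z)\le\chi z$ in the first case and $M(z)\le2\sqrt{\Theta\bar mz}$ in the second, we get $M(z)\le6\sqrt{\Theta\bar mh}$. Taking $h=1/y$ gives

$$P(Y'\ge y)\le10\sqrt{\Theta\bar m/y}\qquad(y>0).$$

Lemma 1, with $a=1/2$ and $K=\infty$, gives $\theta'(t)\lesssim\Theta/t$. By (10), times beyond $\chi'\log^2L$ contribute $o(1)$ to $\Theta'$, and times below 1 contribute at most 1. Hence $\Theta'\lesssim\Theta\lesssim\chi'/\sqrt{n'}$, which completes (16).

### A layer that prolongs activity

Put $h=1/(2n'\Theta')$, and let $g(B)=E_Be^{-hY'}$ in $\mathcal N'$. By (4),

$$1-g(\{x\})\ge h\chi'-\tfrac12h^2EY'^2\ge h\chi'/2.\tag{19}$$

To estimate the increments of $g$, activate each neurone of $\mathcal N'$ spontaneously at rate $h$ at all negative times, and let $\xi$ be the active set at time 0. Time reversal gives $P(\xi\cap B=\emptyset)=g(B)$.

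Put $\mu=n'h\chi'=\chi'/(2\Theta')$. Then $\mu\gtrsim\sqrt{n'}$ by (16), and $E|\xi|\ge\mu/2$ by (19). By the colouring, $|\xi|$ is stochastically bounded by the summed activity of independent avalanches started at rate $n'h$. So

$$E|\xi|^2\le\mu^2+n'hv'=\mu^2+\mu v'/\chi'\lesssim\mu^2 .$$

Thus $\delta=\mu^2/(16E|\xi|^2)$ satisfies $\delta\gtrsim1$. Whenever $g(B)\ge1-\delta$, Cauchy–Schwarz gives

$$\sum_x\big(g(B)-g(B\cup\{x\})\big)=E\big[|\xi|;\ \xi\cap B=\emptyset\big]\ge\frac\mu2-\sqrt{\delta E|\xi|^2}=\frac\mu4.\tag{20}$$

Let $r=\lceil\delta^{-1}\log^2L\rceil\lesssim1$ and $\mathcal N''=\mathcal N'[r,J']$. For a state $B$ with parts $B_1,\dots,B_r$ in the copies of $\mathcal N'$, put $G(B)=\prod_jg(B_j)$. By (5),

$$\mathcal L''G(B)=|B|G(B)\Big[h-\frac{J'}{rn'}\sum_{j=1}^r\frac1{g(B_j)}\sum_{x\text{ in copy }j}\big(g(B_j)-g(B_j\cup\{x\})\big)\Big].$$

First take $J'=8/\chi'$. If $G(B)\ge e^{-\delta r/2}$, then at least $r/2$ of the factors satisfy $g(B_j)\ge e^{-\delta}\ge1-\delta$. By (20), the bracket is then at most $h-J'\mu/(8n')=0$. In every state the bracket is at most $h$. Hence $\mathcal L''G(B)\le h|B|e^{-\delta r/2}$ for all $B$. Dynkin's formula and (19) give

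$$\chi''\ge\tfrac12\chi'e^{\delta r/2},$$

which exceeds every power of $L$.

At $J'=0$, on the other hand, $\chi''=\chi'\le\chi\sqrt L$. The chain is finite and absorbing, so $\chi''$ is continuous in $J'$. We can therefore fix $J'\in[0,8/\chi']$ such that $\chi''=\chi L^{1/2+\beta}$. Since $\chi'\ge\chi$, the total weight added to $\mathcal N$ is $J+J'\le9/\chi$. The number of neurones is $n''=rLn$.

### Regularity of the new network

It remains to check (15) for $\mathcal N''$.

First view $\mathcal N''$ as an extension of $\mathcal N'$, and apply (13) with $t_1=\chi'/(16\bar m')$. This gives $m''\lesssim1$ on $[0,t_1]$, and

$$\theta''(t_1/2)\le4\Theta'/t_1\lesssim1/\sqrt{n''}.$$

For $t\ge t_1$, (3) gives $m''(t)\le n''\theta''(t_1/2)^2\lesssim1$. So $\bar m''\lesssim1$. By (13) and (10),

$$\Theta''\le2\Theta'+\theta''(t_1)\chi''\log^2L+o(1)\lesssim\chi''/\sqrt{n''}.$$

Next view $\mathcal N''$ as an extension of $\mathcal N$. Equations (11) and (14) give

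$$v''\le2(1+9\chi''/\chi)v+2(9/\chi)^2\big\|m*|X|\big\|^2 .$$

The first term is $\lesssim\chi''\sqrt{nL}$. For the second, put $\kappa(u)=\int_0^\infty m(t)m(t+u)\,dt$, so that $\kappa(u)\le2\bar m\chi2^{-u/(2\chi)}$ by (10). The Markov property and (2) give

$$\big\|m*|X|\big\|^2=2E\int_0^\infty\!\!\int_0^\infty|X_t||X_{t+u}|\kappa(u)\,du\,dt\le2\chi''n''\int_0^\infty\theta''(u)\kappa(u)\,du .$$

By (13) and monotonicity, $\theta''$ has integral at most $2\Theta$ over every interval of length $\chi/(18\bar m)$. Hence $\int\theta''\kappa\lesssim\chi\Theta$, and the second term is

$$\lesssim\chi''n''\Theta/\chi\lesssim\chi''n''/\sqrt n\lesssim\chi''\sqrt{n''L}.$$

This proves Lemma 4. ∎

### Avalanche distribution of the hierarchy

Fix $0<a\le1/2$ and put $\beta=1/(2a)-1$. Fix a number of levels $H\ge2$. Starting from a single neurone $\mathcal N_0$, apply Lemma 4 $H$ times. This gives regular families $\mathcal N_0,\dots,\mathcal N_H$ with

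$$L^k\le n_k\lesssim L^k,\qquad\chi_k=L^{-k/2}y_k,\qquad\text{where }y_k=L^{k/(2a)}.$$

*Upper bound.* The network $\mathcal N_H$ is an extension of $\mathcal N_k$ with added weight at most $9H/\chi_k$. Apply (13) with $t_1=\chi_k/(18H\bar m_k)$. An avalanche with $Y\ge y_k/2$ either survives to time $t_1$ or accumulates this activity before $t_1$. So in $\mathcal N_H$,

$$P(Y\ge y_k/2)\le\frac{2\Theta_k}{t_1}+\frac{4\bar m_kt_1}{y_k}\lesssim L^{-k/2}\qquad(0\le k\le H).$$

*Lower bound.* Work in $\mathcal N_k$ and drop the index. At $t_0=\chi/(2\bar m)$ we have

$$E[Y;X_{t_0}\ne\emptyset]\ge\int_{t_0}^\infty m\ge\chi/2,\qquad\theta(t_0)\le2\bar m\Theta/\chi .$$

With $y=\chi^2/(8\bar m\Theta)\gtrsim y_k$, it follows that $E[Y;Y\ge y]\ge\chi/4$. By Cauchy–Schwarz and (4),

$$P(Y\ge y)\ge\frac{\chi}{32n\Theta}\gtrsim L^{-k/2}.$$

By monotonicity the same bound holds in $\mathcal N_H$. For $k\ge1$ and large $L$, we have $y\ge2y_{k-1}$.

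Using (1), we conclude that in $\mathcal N_H$,

$$L^{-(k+1)/2}\lesssim P(S\ge y_k)\lesssim L^{-k/2}=y_k^{-a}\qquad(0\le k\le H-1).$$

Also $n_H\Theta_H\lesssim y_H$. The first near-critical layer contributes $1-o(1)$ to $R_0$, and all later layers together contribute $o(1)$. For each $H$ we can therefore choose $L$ so large that $|R_0-1|\le1/H$ and

$$L^H\le n_H\le L^{H+1},\qquad n_H\Theta_H\le Ly_H,\qquad L^{-2}s^{-a}\le P(S\ge s)\le Ls^{-a}\quad(1\le s\le y_{H-1}).$$

Now let $H\to\infty$. Then $L=n_H^{o(1)}$, and both $y_{H-1}$ and $Ly_H$ equal $n_H^{1/(2a)+o(1)}$. By (1) and (4),

$$P(S\ge s)\le2\cdot2^{-s/(4Ly_H)}+e^{-s/8}.$$

So this sequence has exponents $(1+a,\,1/(2a))$.

For any $0<D\le1/(2a)$, take $\lceil n_H^{1/(2aD)-1}\rceil$ disjoint copies of $\mathcal N_H$. The law of $S$ is unchanged, and the total number $N$ of neurones satisfies $n_H^{1/(2a)}=N^{D+o(1)}$. Finally, connect the network by adding uniform weights that sum to $e^{-N}/\chi_H$ at each neurone. An avalanche uses one of these arrows with probability at most $e^{-N}$, so the exponents are $(1+a,D)$. This proves Theorem 2. ∎

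## Discussion

In [2], the exponent and the position of the cut-off were two outputs of one calculation. Theorem 1 shows that, under symmetric linear coupling, the first limits the second. A power law seen from every neurone cannot continue far below probability $N^{-1/2}$, and for exponent $3/2$ this probability is reached at the system size. Sparse wiring, modularity and fine tuning can extend the range by at most a constant factor.

Theorem 2 bears on the identification of criticality. Every exponent in $(1,3/2]$ occurs in networks whose neurones are all equivalent and whose $R_0$ tends to 1. Knowing that a homogeneous network has $R_0$ close to 1 therefore determines neither its exponent nor its cut-off. We close with the role of our assumptions.

### Choice of starting neurone

In a heterogeneous network, the hypothesis of Theorem 1 cannot be replaced by its average over starting neurones. Take one very strongly coupled pair and $N-2$ isolated neurones. From a uniformly chosen start, $P(S\ge s)\le2s^{-1/2}$ for all $s\le N^2$. Yet avalanches as large as we please occur with probability close to $2/N$.

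### Linear activation and symmetry

The theorem does not extend to arbitrary activation functions. With $f(x)=x/(1-x)$ in the fully connected model of [2], the number of active neurones performs a simple random walk reflected at $N$. The exponent $3/2$ then persists to sizes of order $N^2$.

Symmetry enters Theorem 1 only through the time reversal in (2). The proof therefore also covers a directed network if the hypothesis holds both for it and for the network with all connections reversed.

### Precision of the construction

Theorem 1 and Corollary 1 hold up to constants. The networks of Theorem 2 follow a power law only up to factors $N^{o(1)}$, so their log–log plots may show steps whose relative size vanishes. For $\tau<3/2$, we do not know whether a homogeneous network can stay within constant factors of a power law all the way to size $N^{1/(2\tau-2)}$.

## Appendix – Proofs of Lemmas 2 and 3

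*Proof of Lemma 2.* Put $\gamma=1-M$ and $g(B)=E_Be^{-hY}$. Reweight $P_x$ by the density $e^{-hY}/g(\{x\})$. This is a Doob transform: the reweighted process is Markov, and the rate of each transition $B\to B'$ is multiplied by $g(B')/g(B)$. By (5), activation rates are multiplied by at least $\gamma$, and de-activation rates by at most $1/\gamma$.

The usual monotone coupling shows that the reweighted process contains the process with weights $\gamma w_{xy}$ and de-activation rate $1/\gamma$. The latter is the process with weights $w_{xy}$ and de-activation rate $\gamma^{-2}$, run at speed $\gamma$. That process, in turn, is obtained from the original one by adding de-activation marks at rate $\gamma^{-2}-1\le6M$. A given path of duration $t$ avoids the added marks with probability at least $e^{-6Mt}$. Comparing mean integrated activities gives

$$\frac1\gamma\int_0^\infty e^{-6Mt}E_x|X_t|\,dt\le\frac{E_x[Ye^{-hY}]}{g(\{x\})}\le\frac{M}{h\gamma},$$

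where we used $ze^{-z}\le1-e^{-z}$. Restricting the integral to $t\le1/(6M)$ proves the lemma. ∎

*Proof of Lemma 3.* By (5), every jump of $F(X_t)$ has size at most $\chi_0$. In state $B$, the sum of rate times size over downward jumps is at most $\chi_0|B|$. Since $\mathcal LF\le0$, the same bound holds for upward jumps. So the sum of rate times squared size is at most $2\chi_0^2|B|$.

Put $\lambda=1/(4\chi_0^2)$ and recall that $\chi_0\ge1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\mathcal Le^{\lambda F}(B)\le(-\lambda+2\lambda^2\chi_0^2)|B|e^{\lambda F(B)}=-\tfrac\lambda2|B|e^{\lambda F(B)}.$$

Thus $\exp\big(\lambda F(X_t)+\frac\lambda2\int_0^t|X_u|\,du\big)$ is a supermartingale. Fatou's lemma gives $E_xe^{\lambda Y/2}\le e^{\lambda\chi_0}\le1+1/\chi_0$. Markov's inequality applied to $e^{\lambda Y/2}-1$ completes the proof. ∎
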